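# Block Limits and the Optimal Regret of Multidimensional Blockchain Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the block limit affects what a multidimensional base fee can achieve. We use the adversarial model of Angeris, Diamandis, and Moallemi, with a hard target for each of $m$ resources, and assume that no block carries more than $V$ in utility. If every limit is $\rho\ge2$ times its target, the minimax regret over $T$ blocks is, up to absolute constants,
$$V\min\Big\{T,\ \sqrt{T\rho\log(1+m/\rho)}\Big\}.$$
A limit above $m$ times the target is therefore within a constant factor of no limit at all. We also give the rate for arbitrary unequal limits. It is attained by adding a few EIP-1559 base fees tuned to $T$ and $V$, and one per resource suffices when the limit is at most twice the target.

We then require that usage over every interval exceed the target by at most $\Delta$ blocks' worth. For a common ratio $\rho\ge2$ and $\Delta$ not too small, we find the optimal long-run average regret of deterministic rules, and their optimal welfare loss per block against the block-by-block optimum. Both are of order $(V/\Delta)\min\{m,r\}(1+|\log(m/r)|)$, where $r=\min\{\rho,\Delta\}$.

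## 1 Introduction

A public blockchain sells several scarce resources, such as computation and bandwidth, one block at a time. Many chains charge a base fee for each resource and adjust it according to how much of that resource recent blocks have used.

**Targets and limits.** Two numbers govern each resource. The *target* is the consumption that the fee tries to sustain, and the *limit* is the most that a valid block may consume. Ethereum's EIP-1559 [BCD+19] puts the gas limit at twice the target. Its blob market uses a ratio of $1.5$, and some rollups use much larger ratios [BEN25, BFF26].

**Regret.** Angeris, Diamandis, and Moallemi [ADM24] judge a fee rule by its regret, in the dual problem, against the best fixed prices in hindsight. They bound the regret of a gradient update and of a multiplicative update by $O(\sqrt T)$, and show that the exponent cannot be improved. Their upper bounds are proportional to the norm of the limits. They offer this as a reason to have limits, since an adversary could otherwise build blocks of any size.

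That argument concerns particular rules. We ask how much the limit helps the *best* rule.

**This paper.** We take the loss function to be a hard target and assume that the total utility in a block is at most $V$. An enormous block can then be included only when prices are tiny. Under these assumptions we prove four results.

1. We find the minimax regret within absolute constants, for every horizon and every vector of finite or infinite limits. For a common ratio $\rho\ge2$, the quantity that plays the role of the dimension is $\rho\log(1+m/\rho)$. It stops growing once $\rho$ passes $m$.
2. For a fixed finite ratio and many resources ($\log\log T\ll\log m\ll T$), one suitably tuned EIP-1559 fee per resource is optimal including the leading constant.
3. The two updates of [ADM24] are not optimal in this sense. The projected gradient update loses polynomial factors in $m$ and $\rho$. With no limit and no price floor, the multiplicative update has nearly linear regret.
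4. For a common ratio $\rho\ge2$, we find the optimal long-run trade-off between congestion and regret for deterministic rules, provided the permitted congestion is not too small. The same trade-off holds for welfare. Past $\rho=m$, the limit is worth only a logarithmic factor.

### 1.1 Related work

**Blockchain resource pricing.** The dual formulation is due to [DECA23], and its regret analysis to [ADM24]. For a common ratio $\rho$, and under our assumptions, the gradient bound of [ADM24] reads $V\rho\sqrt{mT}$. Babaioff and Nisan [BN25] and Ben Eliezer and Nisan [BEN25] study welfare when transactions wait in the mempool, and we borrow the notion of slackness from them. Leonardos et al. [LRMP23] show that the linear EIP-1559 update overshoots its target. Recent work chooses parameters to make sustained congestion expensive [BFF26] and compares target ratios empirically [WSLV26]. None of these papers determines how the optimal regret depends on the limits.

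**Online learning.** The linear EIP-1559 update is an unnormalized form of Prod [CMS07], or of betting a fixed fraction of one's wealth [OP16]. The closest technique to ours is Soft-Bayes [OLL17]. That work shows, for the logarithmic loss, that Prod tolerates unbounded gradients while the gradient and exponential updates do not. Its bounds, and width-dependent bounds for multiplicative weights [AHK12], suggest a rate of $\sqrt{\min\{m,\rho\}T\log m}$ here. Continuous exponential weights gives $O(\sqrt{mT\log T})$ for bounded convex losses that are observed in full [Bub11]. We remove the excess logarithms, cover unequal limits and limits close to the target, and prove a matching lower bound. The idea of adding the iterates of several learners comes from [Cut19]. Our random instances adapt those used for prediction with experts [CFH+97].

**Queues.** Setting a price from a backlog, and bounding welfare by weak duality, are standard in network optimization [Nee10] and online allocation [BLM23]. For bounded usage, the drift method of [Nee10] gives a loss of order $1/\Delta$ with backlog $\Delta$. Our contribution in §5 is the optimal dependence on $m$ and $\rho$, together with a rule that attains it.

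## 2 Problem set up

### 2.1 Blocks and prices

**Transactions and resources.** There are $m$ resources, with targets $b^\star>0$ and limits $b\ge b^\star$. Entries of $b$ may be infinite. Before block $t$, a *rule* posts prices $p_t\in\mathbf R^m_+$, which may depend on past usage.

An adversary supplies utilities $q_t\ge0$, a consumption matrix $A_t\ge0$, and a set $S_t\subseteq\{0,1\}^{n_t}$ of allowable blocks. Each mempool is arbitrary, so transactions need not carry over. The builder chooses any $x_t$ attaining $h_t(p_t)$, where
$$h_t(p)=\max_{x\in S_t}\,(q_t-A_t^Tp)^Tx .$$
We write $y_t=A_tx_t$ for the usage and $v_t=q_t^Tx_t$ for the utility of the block.

**Bounds.** We assume that $0\in S_t$, and that every $x\in S_t$ satisfies $A_tx\le b$ and $q_t^Tx\le V$. The numbers $V$, $b$, and $b^\star$ are known to the rule.

The bound on utility is stronger than the assumption of [ADM24] that the best fixed price is bounded. A price bound alone is not enough when there is no limit. A rule that ever posts less than half of that bound can be met with an arbitrarily large and valuable block. A rule that never does so has linear regret on empty blocks.

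**Units.** From now on we rescale so that $V=1$ and $b^\star=\mathbf 1$. To return to the original units, multiply regret and welfare by $V$. The limits become ratios, which we sort as $\rho_1\ge\dots\ge\rho_m\ge1$. We write $\gamma_i=1-1/\rho_i$.

**The dual function.** We use the loss of [ADM24, §4], which is zero up to the target and infinite beyond it. Negative prices never lower the resulting dual function, and for $p\ge0$ it equals $f_t(p)=\mathbf 1^Tp+h_t(p)$. The *regret* is
$$R=\sum_{t=1}^Tf_t(p_t)-\min_{p\ge0}\sum_{t=1}^Tf_t(p).$$
Let $R^\star$ be the smallest worst-case expected regret of any rule that knows $T$, possibly a randomized one.

### 2.2 The shortfall

Define the *shortfall*
$$L=\sum_{t=1}^Tp_t^T(\mathbf 1-y_t).$$
This is the fee revenue that blocks at the target would have paid, minus the revenue actually collected. It controls both regret and welfare.

**Regret.** Let $u$ be a best fixed price. The builder may leave the block empty, and $T\|u\|_1\le\sum_tf_t(u)\le\sum_tf_t(0)\le T$. Hence
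$$p_t^Ty_t\le v_t\le1,\qquad \|u\|_1\le1. \tag{1}$$
We also have $h_t(u)\ge(v_t-u^Ty_t)_+$, so
$$h_t(p_t)-h_t(u)\le\min\{1,u^Ty_t\}-p_t^Ty_t.$$
Summing over $t$, and using subadditivity of $\min\{1,\cdot\}$, gives
$$R\le L+\sum_{i=1}^m\sum_{t=1}^T\big(\min\{1,u_iy_{ti}\}-u_i\big). \tag{2}$$
The truncation at $1$ will do the job that the limit does in [ADM24].

**Welfare.** Let $s_t^\star=\max\{q_t^Tx\mid x\in\mathbf{conv}(S_t),\ A_tx\le\mathbf 1\}$ be the optimal value of the block building problem. By weak duality, $s_t^\star\le f_t(p_t)=v_t+p_t^T(\mathbf 1-y_t)$. The *welfare gap* therefore satisfies
$$G=\sum_{t=1}^T(s_t^\star-v_t)\le L. \tag{3}$$

## 3 Bounding the regret

Define the *effective dimension*
$$d(\rho,j)=(\rho-1)\log(1+j/\rho),\qquad d(\infty,j)=j .$$
For $\rho,j\ge1$, the function $\rho\log(1+j/\rho)$ increases in $\rho$ and lies in $[\log2,\,j]$. So $d$ increases in $\rho$ and, with $\gamma=1-1/\rho$,
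$$\gamma\log2\le d(\rho,j)\le\gamma j. \tag{4}$$

**Result 1.** *In the setting of §2, for every $m$, $T$, and $\rho_1\ge\dots\ge\rho_m$ in $[1,\infty]$,*
$$\frac{\Gamma}{16}\le R^\star\le17\,\Gamma,\qquad\text{where}\quad \Gamma=\max_{1\le j\le m}\ \min\Big\{\sqrt{T\,d(\rho_j,j)},\ \gamma_jT\Big\}.$$

We prove the upper bound in this section, using a deterministic rule. The lower bound is in §4.

### 3.1 A single counter

**Counters.** Let $y_t\in[0,\rho]$ be the usage of one resource. A *counter* with start $w>0$ and step $\eta\in(0,1)$ is the sequence
$$z_1=w,\qquad z_{t+1}=z_t\big(1+\eta(y_t-1)\big).$$
Up to rounding, this is the EIP-1559 base fee. It is often replaced in analyses by its exponential approximation, but we need the linear form because its shortfall telescopes exactly:
$$\sum_{t=1}^Tz_t(1-y_t)=\frac{w-z_{T+1}}{\eta}. \tag{5}$$

**Growth.** Next we show that a counter grows whenever a fixed price would have done well. Fix a scalar $u\in(0,1]$ and set
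$$a=\min\{\rho,1/u\}-1,\qquad \xi_t=\min\{y_t,1/u\}-1\in[-1,a],\qquad X=\sum_t\xi_t .$$
The inner sum in (2) equals $uX$. Note also that $ua=\min\{u\rho,1\}-u\le\gamma$.

A concave function lies above its chord on $[-1,a]$, so
$$\log\big(1+\eta(y_t-1)\big)\ \ge\ \log(1+\eta\xi_t)\ \ge\ \frac{\eta\xi_t}{1+\eta\xi_t}\ \ge\ \frac{\eta\xi_t-\eta^2a}{(1-\eta)(1+\eta a)} .$$
Summing over $t$ gives
$$X\le\eta aT+\frac{(1-\eta)(1+\eta a)}{\eta}\log\frac{z_{T+1}}{w}.$$
For any $C>0$ we have $\max_{z>0}\,(C\log(z/w)-z)=C\log(C/(ew))$. With $\log_+=\max\{0,\log\}$, it follows that
$$uX-\frac{z_{T+1}}{\eta}\le\eta uaT+\frac U\eta\log_+\frac{U}{ew},\qquad U=u(1+\eta a). \tag{6}$$

For example, take one resource with no limit, $T\ge2$, $w=1$, and $\eta=1/\sqrt T$. Then $U\le2$, and (2), (5), and (6) give $R\le2\sqrt T$.

### 3.2 The rule

Set $\kappa=\Gamma/T$ and $K=\kappa\Gamma=\Gamma^2/T$. If $\Gamma=0$, zero prices have no regret by (2). If $\kappa>1/4$, zero prices have regret at most $T\le4\Gamma$. So assume $0<\kappa\le1/4$.

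**Prices.** Resources with $\rho_i-1\le4\kappa$ are *free*: their price is always zero. For every other resource, let $\alpha_i=\min\{\rho_i-1,K\}$. Run one counter for each integer $l\ge0$ with $2^l<1+\alpha_i$, using
$$w_i=\frac{1+K}{(1+K+i)^2},\qquad \eta_{il}=\frac{2^l\kappa}{\alpha_i}.$$
The price of the resource is the sum of its counters. If $\rho_i\le2$, there is only one counter.

**Basic estimates.** A priced resource has $\gamma_i>4\kappa/(1+4\kappa)\ge2\kappa$. Thus $\gamma_iT>\Gamma$, and the definition of $\Gamma$ forces $d(\rho_i,i)\le K$. By (4) and the monotonicity of $d$,
$$\gamma_i\log2\le\alpha_i\le K,\qquad \alpha_i\log\Big(1+\frac{i}{1+K}\Big)\le d(1+\alpha_i,i)\le K. \tag{7}$$
In particular, $\eta_{il}<\kappa+\kappa/\alpha_i\le 1/4+1/(2\log2)<1$, so every step is valid.

**Proof of the upper bound.** We apply (5) to every counter in (2). Since $\sum_iw_i\le1$, the starting values contribute
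$$\sum_{i,l}\frac{w_i}{\eta_{il}}\le\frac{2K}{\kappa}\sum_iw_i\le2\Gamma .$$
A free resource contributes at most $u_i(\rho_i-1)T\le4u_i\Gamma$.

For a priced resource, we keep the term $-z_{T+1}/\eta$ of one counter and discard the others, which are nonpositive. If $u_i=0$, nothing positive remains. Otherwise, drop the index $i$ and keep the least $l\ge0$ with $u(1+\alpha)\le2^{l+1}$. This counter exists because $u\le1$. Let $B$ be the right side of (6) for this counter.

*Case 1: $l\ge1$ or $\rho-1\le K$.* If $l\ge1$, then $\alpha>1$ and $\eta<u(1+\alpha)\kappa/\alpha\le2u\kappa$. If $l=0$ and $\rho-1\le K$, then $a\le\alpha$. Either way $\eta a\le2\kappa$, so $\eta uaT\le2u\Gamma$ and $U\le3u/2$. By (7),
$$
\begin{aligned}
\alpha\log\frac uw&=\alpha\log\big(u(1+\alpha)\big)+\alpha\log\frac{1+K}{1+\alpha}+2\alpha\log\Big(1+\frac i{1+K}\Big)\\
&\le K(l+1)\log2+K+2K\ \le\ 4\cdot2^lK .
\end{aligned}
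$$
As $U/e\le u$, the second term of $B$ is at most $6u\Gamma$. Hence $B\le8u\Gamma$.

*Case 2: $l=0$ and $\rho-1>K$.* Now $\alpha=K$, $\eta=\kappa/K=1/\Gamma$, and $u\le2/(1+K)$. By (7),
$$i\le(e-1)(1+K),\qquad w\ge\frac{e^{-2}}{1+K},\qquad \gamma(1+K)\le\frac{K}{\log 2}+K\le2.5K .$$
Therefore $U\le u+\eta\gamma\le(2+2.5\kappa)/(1+K)\le e/(1+K)$, and the logarithm in (6) is at most $2$. This gives
$$B\le\gamma/\kappa+2(u\Gamma+\gamma)\le2u\Gamma+1.5\,\gamma/\kappa .$$
At most $(e-1)(1+K)$ resources fall in this case, so their values of $\gamma$ sum to at most $4.3K$. The terms $1.5\gamma/\kappa$ then sum to at most $6.5\Gamma$.

Adding the contributions and using $\|u\|_1\le1$ gives $R\le2\Gamma+8\Gamma+6.5\Gamma\le17\Gamma$. ∎

### 3.3 Discussion

For a common ratio $\rho$ and a long horizon, Result 1 has three regimes.

| Limit | Order of $R^\star$ |
|---|---|
| $1<\rho\le2$ | $\sqrt{(\rho-1)\,T\log(1+m)}$ |
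| $2\le\rho\le m$ | $\sqrt{\rho\,T\log(1+m/\rho)}$ |
| $\rho\ge\max\{2,m\}$, or no limit | $\sqrt{mT}$ |

A tight limit thus makes additional resources cheap to price. For a single resource, a limit of twice the target gains only a constant factor over no limit.

**The leading constant.** With many resources, the plain EIP-1559 update cannot be improved to leading order. The proof is in appendix A.

**Result 2.** *In the setting of §2, fix a common ratio $\rho\in(1,\infty)$. Let $m,T\to\infty$ with $\log m=o(T)$ and $\log\log T=o(\log m)$. Then*
$$R^\star=(1+o(1))\sqrt{2(\rho-1)\,T\log m}.$$
*This is attained by one counter per resource, with $w=1/m$ and $\eta=\sqrt{2\log m/((\rho-1)T)}$.*

**Other updates.** The concern raised in [ADM24] about large blocks is justified for the updates studied there. The proof is in appendix B.

**Result 3.** *In the setting of §2, let $T$ be large. The following hold for every step $\eta>0$ and every starting price.*

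- *For a common ratio $\rho\in[2,\infty]$, the update $p_{t+1}=(p_t+\eta(y_t-\mathbf 1))_+$ has worst-case regret $\Omega(\min\{T,\sqrt{m\rho T}\})$.*
- *For one resource with no limit, the update $p_{t+1}=p_te^{\eta(y_t-1)}$ has worst-case regret $\Omega(T/\log T)$.*

The second statement concerns the update with no price floor. By (1), a floor acts as an implicit limit, a fact that we use in §5.

## 4 Lower bound

Fix $j$ and write $\rho=\rho_j$ and $\gamma=\gamma_j$. We may assume $\rho>1$. The adversary uses only the first $j$ resources, and at most $\rho$ of each.

### 4.1 Construction

**Reduction.** Each mempool contains one transaction, with utility $1$ and usage $\hat y_t$. The vectors $\hat y_t$ are i.i.d. with $\mathbf E\,\hat y_t\le\mathbf 1$. Then
$$f_t(p)=1+p^T(\mathbf 1-\hat y_t)+(p^T\hat y_t-1)_+, \tag{8}$$
so every rule has $\mathbf E f_t(p_t)\ge1$. Let $P$ be a set of prices $u$ for which $u^T\hat y_t\le1$ always holds. Then
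$$\mathbf E R\ \ge\ W:=\mathbf E\max_{u\in P}\ u^T\sum_{t=1}^T(\hat y_t-\mathbf 1).$$
We will choose the distribution and $P$ so that $\|u\|_1\le1$ on $P$ and
$$W\ge\tfrac1{16}\min\Big\{\sqrt{T\,d(\rho,j)},\ \gamma T\Big\}. \tag{9}$$
Maximizing over $j$ then completes the proof of Result 1.

**A moment bound.** Let $Z$ be a sum of independent centered variables, each bounded by $1$ in absolute value, with total variance $\mu$. Then $\mathbf EZ^4\le\mu+3\mu^2$, and Hölder's inequality gives
$$\mathbf E|Z|\ge\frac{\mu^{3/2}}{(\mathbf EZ^4)^{1/2}}\ge\tfrac12\min\{\mu,\sqrt\mu\}. \tag{10}$$

**One resource.** If $j=1$, let $Y=\min\{\rho,2\}$. The transaction uses $Y$ with probability $1/Y$ and nothing otherwise. Take $P=\{0,1/Y\}$. Then $W=\frac12\mathbf E|Z|$, where $Z$ is a centered binomial of variance at least $\gamma T/4$. Now (9) follows from (10) and $d(\rho,1)\le\gamma$.

**Adversary.** For $j\ge2$, set
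$$(n,Y,\theta)=\begin{cases}\big(\lfloor\min\{\rho,j\}/2\rfloor,\ 2n,\ 1\big)&\rho\ge2,\\ (1,\ \rho,\ 2\gamma)&\rho<2,\end{cases}\qquad k=\lfloor\log_2(j/n)\rfloor\ge1 .$$
Form $n$ disjoint groups of $2^k$ resources, and label the members of each group by the strings in $\{0,1\}^k$.

With probability $\theta$, the adversary draws a group, a position, and a bit, all uniformly. The transaction then uses $Y$ of each member of that group whose label has that bit in that position. With the remaining probability, which is positive only when $n=1$, it uses $Y$ of every member of the group.

Each member is used with probability $\theta/(2n)+1-\theta=1/Y$, so its mean usage is $1$. Let $P$ consist of the prices equal to $1/Y$ on one member of each group and zero elsewhere. A transaction touches only one group, so $u^T\hat y_t\le1$ on $P$. Also $\|u\|_1=n/Y\le1$.

**Proof.** For each group and position, let $Z$ be the number of ones drawn minus the number of zeros. It has variance $\theta T/(nk)$.

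In each group, choose the label that agrees with the majority in every position. Its number of uses exceeds the group average by half the sum of $|Z|$ over the positions, and the group average has mean $T/Y$. By (10),
$$W=\frac{nk}2\,\mathbf E|Z|\ge\tfrac14\min\big\{\theta T,\sqrt{nk\theta T}\big\}.$$
Since $\theta\ge\gamma$, it remains to check that $d(\rho,j)\le3nk\theta$. We use $j/n<2^{k+1}$.

- If $\rho<2$, then $d\le2\gamma\log(1+j/2)\le\theta\log(1+2^k)\le\theta k\log3$.
- If $\rho\ge j$, then $d\le j\le3n$.
- If $2\le\rho<j$, then $\rho\le4n$, so $d\le4n\log(1+j/(4n))\le4n\log(1+2^{k-1})\le3nk$.

This proves (9). ∎

## 5 Bounding the congestion

Low regret does not by itself keep usage near the target, and a chain usually has no horizon to tune for. We now address both points.

**Slackness.** Following [BN25], a rule has *slackness* $\Delta$ if
$$\sum_{t\in I}(y_t-\mathbf 1)\le\Delta\mathbf 1$$
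on every input and for every interval $I$. Equivalently, the *backlog*, defined by $Q_1=0$ and $Q_{t+1}=(Q_t+y_t-\mathbf 1)_+$, never exceeds $\Delta$ in any coordinate. The limit stays fixed, so the rule must enforce this through its prices.

**Result 4.** *In the setting of §2, take a common ratio $\rho\in[2,\infty]$ and let*
$$r=\min\{\rho,\Delta\},\qquad \Lambda=\min\{m,r\}\,\big(1+|\log(m/r)|\big).$$
*Suppose that $\Delta\ge16\Lambda$. There is a deterministic rule with slackness $\Delta$ such that, for all $T$ at once,*
$$R\le64\,\frac{\Lambda T}{\Delta}+2\Delta,\qquad G\le64\,\frac{\Lambda T}{\Delta}+8\Lambda .$$
*Conversely, for every deterministic rule with slackness $\Delta$ and all sufficiently large $T$, the worst-case values of $R$ and of $G$ are both $\Omega(\Lambda T/\Delta)$, with an absolute constant.*

The hypothesis implies that $m\le\Lambda$ whenever $r=\Delta$. In particular, $r\ge2$.

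### 5.1 A choice function

**The rule.** Let $c=\Lambda/\Delta\le1/16$ and $\omega(p)=(p+1/m)(p+1/r)$. Define $\varphi$ by
$$\varphi(Q)=8c/m\quad(Q\le0),\qquad\qquad \varphi'(Q)=c\,\omega(\varphi(Q))\quad(Q>0),$$
and post the prices $p_{ti}=\varphi(Q_{ti})$. In the language of [ADM24], the choice function is the antiderivative $F$ of $\varphi$ with $F(0)=0$, applied to each backlog.

This rule behaves like the gradient update at prices below $1/\max\{m,r\}$. It behaves like the multiplicative update from there up to $1/\min\{m,r\}$, and like a barrier at higher prices. The function $\varphi$ blows up at a backlog no larger than
$$\frac1c\int_0^\infty\frac{dp}{\omega(p)}=\frac1c\cdot\frac{mr\log(m/r)}{m-r}\le\frac\Lambda c=\Delta,$$
where the second fraction is read as $m$ when $m=r$.

**One step.** Fix a resource and a block, with backlog $Q$, price $p$, and usage $y$. By (1), $py\le1$, and hence $y\le m/(8c)$. We also have $y\le r$. This is the limit itself if $r=\rho$, and it follows from $m\le\Lambda$ if $r=\Delta$.

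Let $\delta=\min\{1/m,1/r\}$. As long as $\varphi\le2p+\delta$, each factor of $\omega$ is at most twice its value at $p$, so $\varphi'\le4c\,\omega(p)$. At this slope, an interval of length $y$ raises $\varphi$ by at most
$$4c\,\omega(p)\,y\le4c\,(p+\delta)\Big(py+\frac yr+\frac ym\Big)\le(p+\delta)\Big(8c+\frac12\Big)\le p+\delta .$$
Thus $\varphi\le2p+\delta$ and $\varphi'\le4c\,\omega(p)$ hold up to $Q+y$. The backlog never reaches the blow-up point, so the rule has slackness $\Delta$.

Prices also stay below $3$. They start at no more than $1/2$, and a price $p\ge1$ cannot rise because then $y\le1$.

**Proof of the upper bound.** Resetting a negative backlog to zero increases $F$ by at most $8c/m$. If $Q^+$ is the next backlog, Taylor's theorem then gives
$$p(1-y)\le F(Q)-F(Q^+)+\frac{8c}{m}+2c\,\omega(p)(y-1)^2 .$$
Since $(y-1)^2\le1+y^2$, $p+1/r\le4$, and $(p+1/r)y\le2$, we have
$$\omega(p)(y-1)^2\le(p+1/m)(4+2y).$$
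Now sum over resources and blocks. We use $F\ge0$ on $\mathbf R_+$, together with
$$\sum_tp_t^Ty_t\le T,\qquad \sum_t\|p_t\|_1\le L+T,\qquad \sum_t\|y_t\|_1\le m(T+\Delta).$$
This gives
$$L\le8cT+2c\big(4(L+T)+4T+2T+2(T+\Delta)\big)=8cL+32cT+4c\Delta .$$
As $8c\le1/2$, we obtain $L\le64cT+8\Lambda$. The bound on $G$ follows from (3). By (1), (2), and slackness, $R\le L+\Delta$, which gives the bound on $R$. ∎

### 5.2 Lower bound

**Reduction.** Let the adversary see $p_t$ and choose any $y_t\in[0,r]^m$ with $p_t^Ty_t<1$. It suffices to force a large value of
$$\tilde L=\sum_t\big(\min\{1,\|p_t\|_1\}-p_t^Ty_t\big)\le L .$$

For regret, the adversary submits one transaction with usage $y_t$ and utility $1$. It is included, and comparing with the zero price gives $R\ge L\ge\tilde L$.

For welfare, the adversary gives this transaction utility $\min\{1,p_t^Ty_t+\varepsilon\}$ instead. If $p_t\ne0$, it also submits a conflicting transaction with usage $\mathbf 1$ and utility $(1-\varepsilon)\min\{1,\|p_t\|_1\}$. The builder takes the first transaction, and the benchmark may take the second. Hence $G\ge\tilde L-2\varepsilon T$, for any small $\varepsilon>0$.

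The adversaries below are random. Since the rule is deterministic, some fixed input does at least as well as their expectation.

**Tight limits.** Suppose that $r<4m$, and let $d=d(r,m)$. We claim that $\Lambda/7\le d\le\Lambda$.

- If $m\ge r$, use $r/2\le r-1\le r$ and $\frac12(1+\log x)\le\log(1+x)\le1+\log x$, with $x=m/r$.
- If $m<r$, use $\frac12m\log2\le d\le m\le\Lambda\le m(1+\log4)$.

Divide time into periods of $N=\lceil1024\Delta^2/d\rceil$ blocks. In each period, draw $\hat y_t$ as in §4, with $j=m$ and ratio $r$. By (9), applied with horizon $N$, we have $W\ge2\Delta$.

Set $y_t=\hat y_t$ if $\|p_t\|_1\le1$ and $p_t^T\hat y_t<1$, and set $y_t=0$ otherwise. Let $\tilde p_t=p_t$ if $\|p_t\|_1\le1$, and $\tilde p_t=0$ otherwise. For every $u\in P$,
$$\min\{1,\|p_t\|_1\}-p_t^Ty_t+u^T(y_t-\mathbf 1)\ \ge\ \tilde p_t^T(\mathbf 1-\hat y_t)+u^T(\hat y_t-\mathbf 1).$$
This is an equality when the adversary submits $\hat y_t$. In the other two cases it follows from $u^T\hat y_t\le1$.

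Sum this inequality over a period and choose $u$ to maximize the right side. By slackness, the terms $u^T(y_t-\mathbf 1)$ sum to at most $\Delta$. The terms $\tilde p_t^T(\mathbf 1-\hat y_t)$ have nonnegative mean. Each period therefore adds at least $W-\Delta\ge\Delta$ to $\mathbf E\tilde L$. Leaving any remaining blocks empty, we get
$$\mathbf E\tilde L\ge\Delta\lfloor T/N\rfloor=\Omega(\Lambda T/\Delta).$$

**Loose limits.** Suppose that $r\ge4m$. Define
$$\beta=\frac{\log(r/m)}{2\Delta},\qquad \psi(Q)=\frac{e^{\beta(Q-\Delta)}}{8m},\qquad \Phi_t=\frac1\beta\sum_{i=1}^m\psi(Q_{ti}).$$
Write $\psi_i=\psi(Q_{ti})$. Slackness keeps every backlog in $[0,\Delta]$, so $0\le\Phi_t\le1/(8\beta)$ and
$$\frac\beta8\le\frac1{8\sqrt{rm}}\le\psi_i\le\frac1{8m}.$$
The first inequality uses $r\le\Delta$ and $\log x\le x$, with $x=\sqrt{r/m}$.

We show that the adversary can raise $\tilde L+\Phi$ by $m\beta/32$ in expectation in every block. Resetting a negative backlog to zero only raises $\Phi$, so we may ignore it. By convexity, leaving resource $i$ unused lowers its term in $\Phi$ by at most $\psi_i$.

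If $\|p_t\|_1>1$, take $y_t=0$. The gain is at least $7/8$, which exceeds $m\beta/32$.

Otherwise, call resource $i$ *cheap* if $p_{ti}<2\psi_i$. For each cheap resource, let $Y_i=1/(4\psi_i)$, which lies in $[2m,r]$. Take $y_t=Y_ie_i$ with probability $1/Y_i$, where $e_i$ is the $i$th unit vector. These probabilities sum to at most $1/2$, and we take $y_t=0$ with the remaining probability. In every outcome $p_t^Ty_t<1/2$.

A resource that is not cheap contributes at least $p_{ti}-\psi_i\ge\psi_i\ge\beta/8$. A cheap resource has $\mathbf Ey_{ti}=1$, so its expected contribution is at least
$$\frac{\psi_i}{\beta}\,\mathbf E\Big[e^{\beta(y_{ti}-1)}-1-\beta(y_{ti}-1)\Big]\ge\frac{\psi_i\beta}{2}\cdot\frac{(Y_i-1)^2}{Y_i}\ge\frac{\psi_i\beta Y_i}{8}=\frac\beta{32}.$$
Hence $\mathbf E\tilde L\ge m\beta T/32-1/(8\beta)$. Since $m\beta\ge\Lambda/(4\Delta)$, the proof of Result 4 is complete. ∎

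## 6 Conclusion

When the utility of a block is bounded and the loss is a hard target, the effect of the block limit has a simple description. For a common ratio $\rho\ge2$, the limit replaces the number of resources $m$ by $\rho\log(1+m/\rho)$ in the minimax regret. Beyond $m$ times the target, it gains only a constant factor in regret and a logarithmic factor in the trade-off with congestion. These statements concern pricing alone, and a chain may of course need a limit so that its nodes can process each block in time.

We have not optimized the constants in Results 1 and 4, and our tuned steps are not the ones deployed in practice. It remains open to extend Result 4 to unequal limits and to randomized rules. It also remains open whether its lower bound survives when transactions must stay in the mempool until they are included.

## A The leading constant

We prove Result 2. Write $a=\rho-1$, and note that $\eta\to0$.

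**Upper bound.** For $\xi\in[-1,a]$,
$$\log(1+\eta\xi)\ge\eta\xi-\frac{\eta^2\xi^2}{2(1-\eta)},\qquad \xi^2\le a+(a-1)\xi .$$
Apply these to one resource, with $\xi_t=y_t-1$ and $X=\sum_t\xi_t$. We get
$$X\le\lambda\Big(\frac{\log(mz_{T+1})}{\eta}+\frac{\eta aT}{2(1-\eta)}\Big),\qquad \lambda=\Big(1-\frac{\eta(a-1)}{2(1-\eta)}\Big)^{-1}=1+o(1).$$
Maximizing over $z_{T+1}$, as in (6), shows that for $u\in[0,1]$,
$$uX-\frac{z_{T+1}}{\eta}\le(1+o(1))\,u\Big(\frac{\log m}{\eta}+\frac{\eta aT}{2}\Big).$$
By (1), (2), and (5), we conclude that $R\le1/\eta+(1+o(1))\sqrt{2aT\log m}$. The first term is of lower order.

**Lower bound.** In (8), let each coordinate of $\hat y_t$ independently equal $\rho$ with probability $1/\rho$, and zero otherwise. Fix $\varepsilon\in(0,1)$. Form $n=\lceil2\rho^2\varepsilon^{-2}\log T\rceil$ groups of $m'=\lfloor m/n\rfloor$ resources, so that $\log m'=(1-o(1))\log m$. Let $u$ equal $(1-\varepsilon)/n$ on the most used member of each group, breaking ties by index, and zero elsewhere. Let $M$ be the largest number of uses in a given group.

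We use the moderate deviation principle [DZ98, Thm. 3.7.1]. It states that a sum of $T$ i.i.d. bounded variables, with fixed variance $\sigma^2>0$, exceeds its mean by $x\sigma\sqrt T$ with probability $e^{-(1+o(1))x^2/2}$, provided $x\to\infty$ and $x=o(\sqrt T)$.

Here $\sigma^2=a/\rho^2$. With $x=(1-\varepsilon)\sqrt{2\log m'}$, we find that $M-T/\rho\ge x\sigma\sqrt T$ with probability tending to one. The negative part of $M-T/\rho$ has mean at most $\sigma\sqrt T$. Therefore
$$\mathbf E\,u^T\sum_t(\hat y_t-\mathbf 1)=(1-\varepsilon)(\rho\,\mathbf EM-T)\ge\big((1-\varepsilon)^2-o(1)\big)\sqrt{2aT\log m}.$$

It remains to bound the last term of (8). Hoeffding's maximal inequality gives $\mathbf EM\le T/\rho+\sqrt{T\log(m')/2}$. By symmetry in time, each chosen resource is used in block $t$ with probability $\mathbf EM/T\le(1+o(1))/\rho$, independently across groups.

So $u^T\hat y_t$ is a sum of $n$ independent terms in $[0,\rho/n]$, and its mean is eventually at most $1-\varepsilon/2$. By Hoeffding's inequality, it exceeds $1$ with probability at most $e^{-n\varepsilon^2/(2\rho^2)}\le1/T$. The last terms of (8) thus contribute at most $\rho$ in expectation over all blocks. Letting $\varepsilon\to0$ completes the proof. ∎

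## B The gradient and multiplicative updates

We prove Result 3. Let $R$ denote the worst-case regret of the update. We may assume that $R\le T/1000$.

**The step cannot be small.** Consider two inputs. On the *idle* input every mempool is empty, and the regret is $\sum_t\|p_t\|_1$. On the *busy* input every mempool holds one transaction with utility $1$ and usage $2e_1$, and the regret is at least $\sum_t|p_{t1}-1/2|$.

On these inputs, one block changes the first price (or its logarithm, for the multiplicative update) by at most $\eta$. Use the idle input if this price starts at $1/4$ or above, and the busy input otherwise. Each of the first $\min\{T,1/(8\eta)\}$ blocks then costs at least $1/8$, so
$$\eta\ge\frac1{64R}.$$
Moreover, on the idle input, $\|p_t\|_1\le1$ for some $t\le T/4$.

**Gradient update.** By these two facts, the idle input brings every price to zero before block $T/2$. Let $a=\lfloor\min\{\rho-1,T/8\}\rfloor$, so that $a\ge\min\{\rho,T\}/16$.

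From then on, repeat the following cycle: one transaction with utility $1$ and usage $(1+a)\mathbf 1$, followed by $a$ empty blocks. Each cycle begins and ends at price zero, and costs $m\eta a(a+1)/2$ against the zero price. At least $T/(4(a+1))$ cycles fit, and any remaining blocks are left empty. Hence
$$R\ge\frac{m\eta aT}{8}\ge\frac{maT}{512R},$$
which gives the first claim.

**Multiplicative update.** Suppose that $R\le T/(1024\log T)$, so that $\eta\ge16\log T/T$. The starting price is positive, since otherwise the busy input costs $T/2$. Within $T/2+1$ idle blocks, the price falls to some $p\le e^{-\eta T/4}\le T^{-4}$.

Now submit one transaction with utility $1$ and usage $1/(2p)$, and leave all later blocks empty. The transaction is included, and the next price is at least
$$p\,e^{\eta/(4p)}\ge\frac{\eta^2}{32p}\ge\frac{T^2}{32}.$$
The regret against the zero price is then at least $T^2/32-1$, a contradiction for large $T$. ∎
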